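# Exact Experimental Evaluation of Dynamic Treatment Rules under Uncertain Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many individualized treatment rules (ITRs) are applied repeatedly, with a limited budget in each period. The units treated today determine who competes for treatment tomorrow, so a pilot study can behave very differently from a full deployment. Existing evaluation methods cover a single period or rely on smoothness. We show that uncertainty about future budgets removes this obstacle. For normally distributed budgets with any covariance matrix $\Sigma$, we construct a finite experiment whose treatment cutoffs have exactly the same joint distribution as those of a deployment in an infinite population. It gives an unbiased estimator, an unbiased variance estimator, and finite-sample confidence intervals. No model is required for the dynamics, and units may react arbitrarily to the cutoffs. We prove that the minimax mean squared error over all experiments of size $n$ has order $\min\{1,\kappa/n\}$, where $\kappa=\max_{\sigma\in\{\pm1\}^H}\sigma^\top\Sigma^{-1}\sigma$ and $H$ is the number of periods. The proposed design attains this rate. For independent shocks of size $\delta$, the required sample size is proportional to $H/\delta^2$, and no distribution with shocks of that size does better. Finally, uniformly consistent evaluation is possible if and only if the budget sequence has a density.

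**Key Words:** budget constraint, causal inference, dynamic treatment regimes, experimental design, interference, minimax risk

## 1 Introduction

Health programs, social services, and online platforms increasingly use estimated scores to decide who receives a scarce treatment. Often the decision recurs. Each week, the program updates its scores and treats individuals in order of priority until that week's budget is exhausted. Before adopting such a rule, a policy maker would like to learn from an experiment how it will perform at scale.

Imai and Li (2019) address this question for a single period without modeling assumptions. They compare a rule with a lottery that has the same budget through the Population Average Prescriptive Effect (PAPE). They also average this comparison over budgets to obtain the Area Under the Prescriptive Effect Curve (AUPEC). They list dynamic treatments and interference as open directions. A recurring budget constraint raises both at once, because each period's cutoff depends on the earlier treatments of the whole population.

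Later work covers parts of this problem. Boehmer et al. (2024) develop inference for one round of priority allocation, and validate their sequential extension only empirically. Lee et al. (2026) estimate treatment effects by randomizing applicants across priority queues. Ghosh and Wager (2025) estimate the effect of a marginal change in an externally fixed dynamic threshold under smoothness conditions. Wager and Xu (2021) and Munro, Kuang and Wager (2025) handle equilibrium effects through local perturbations of smooth systems. Enlarging a pilot is not a general remedy. Yardim, Goldman and He (2024) show that even with Lipschitz dynamics, a finite system may need exponentially many units in the horizon to resemble its infinite counterpart.

In this paper, we evaluate the rule under budgets that are uncertain when it is adopted. We begin by introducing the *reference panel design*, in which each period's cutoff is an order statistic of a separate group of participants (Section 2.2). Our main result is that suitably randomized panel sizes and ranks reproduce a deployment with normally distributed budgets exactly, whatever their serial correlation, and that no experiment improves on this design by more than a constant factor (Section 2.3). We then characterize the budget distributions that permit consistent evaluation and find the optimal trade-off between budget variability and sample size (Section 2.4). Lastly, we show that experiments conducted without knowledge of the rule need exponentially many units (Section 2.5).

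Several ingredients are classical. The Beta distribution of the population share above an order statistic underlies tolerance regions (Wilks, 1941; Tukey, 1947), and Imai and Li use it to bound their bias. Setting one group's price from another group's bids is the idea of random sampling auctions (Goldberg, Hartline and Wright, 2001). Exact simulation from an unknown distribution is in the spirit of Bernoulli factories (Keane and O'Brien, 1994). We borrow Gaussian and Poisson auxiliary variables from the computational literature (Geman and Yang, 1995; Zhang and De Sa, 2019). Noise is also known to stabilize adaptive data analysis (Dwork et al., 2015) and mean-field games (Delarue, 2019). To our knowledge, the exact design for normal budgets and the minimax results in Theorems 3–5 are new.

## 2 The Proposed Methodology

This section defines the estimands, presents the design, and states its optimality properties. All proofs are in the appendix.

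### 2.1 The Setup and Assumptions

In each period $t=1,\dots,H$, the policy maker announces a cutoff $c_t\in[-\infty,\infty)$ and treats the units whose scores exceed it. For a treatment sequence $a\in\{0,1\}^H$ and a cutoff sequence $c$, unit $i$ has a potential score, a potential treatment cost, and a potential outcome,
$$S_{it}(a_{<t},c_{<t})\in[-\infty,\infty),\qquad W_{it}(a_{<t},c_{<t})\in[0,1],\qquad Y_i(a,c)\in[0,1].$$
The score and cost are observed at the start of the period. The score may come from any fixed algorithm applied to the unit's history. A score of $-\infty$ marks a unit that the rule would not treat under any budget.

**Assumption 1 (Interference Only through Cutoffs)** *A unit's scores, costs, and outcome depend on other units only through its own treatments and the cutoffs announced to it. The maps above are jointly measurable.*

**Assumption 2 (Random Sampling)** *Experimental units, each represented by all of its potential variables, are independent draws from the target population $\mathcal P$.*

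**Assumption 3 (Exogenous Budgets)** *The per capita budgets $p=(p_1,\dots,p_H)$ of the deployment follow a known distribution $Q$ on $(0,1)^H$, independently of the units.*

We impose no Markov, stationarity, or continuity condition. Dependence on $c$ allows units to react to cutoffs, as they would to prices. We call the special case with $W_{it}\equiv1$ and no direct dependence on $c$ the *basic model*.

Because the cutoffs determine a unit's treatments, we write $S_{it}(c_{<t})$, $W_{it}(c_{<t})$, and $Y_i(c)$. The cutoffs of a deployment with budgets $p$ are defined recursively by
$$c_t(p)=\inf\{x\in\mathbb R: D_t(x\mid c_{<t}(p))\le p_t\},\qquad D_t(x\mid c_{<t})=\mathbb E[W_{it}(c_{<t})\mathbf 1\{S_{it}(c_{<t})>x\}].\tag{1}$$
The realized and expected values of the rule are
$$V(p)=\mathbb E\{Y_i(c(p))\},\qquad \lambda_Q=\int V(p)\,dQ(p).$$
The random treatment rule replaces all scores by independent uniform numbers on $(0,1)$. Writing $\lambda_Q^0$ for its expected value, we define the PAPE as
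$$\tau_Q=\lambda_Q-\lambda_Q^0 .$$
In the basic model with $H=1$, this is Imai and Li's PAPE when $Q$ is a point mass and their AUPEC when $Q$ is uniform.

A simple example shows why $V(p)$ is hard to learn. In each period, a healthy unit falls ill with probability $q$. It recovers if treated and otherwise becomes permanently ill. Permanent cases have first priority, new cases come next, and the budget is 20%. As long as the permanent share $f_t$ is below the budget,
$$f_{t+1}=f_t+\max\{0,\ f_t+q(1-f_t)-0.2\},\qquad f_0=0.$$
After twelve periods, this share is zero if $q=0.2000$ and above 14% if $q=0.2001$.

An *experiment of size $n$* chooses its number of units before seeing any data, possibly at random, with expectation at most $n$. It may then announce cutoffs and assign treatments to each unit in any adaptive way. We define the minimax risk as
$$R_n(Q)=\inf_{\text{experiment},\ \hat\tau}\ \sup_{\mathcal P}\ \mathbb E(\hat\tau-\tau_Q)^2 .$$
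The estimator $\hat\tau=0$ shows that $R_n(Q)\le1$.

### 2.2 Evaluation with Reference Panels

A *plan* is a sequence of integer pairs $(k_t,r_t)$ with $1\le k_t\le r_t$. We say that a random plan *represents* $Q$ if
$$Q=\mathbb E\Big[\bigotimes_{t=1}^H\mathrm{Beta}(k_t,\ r_t+1-k_t)\Big],\tag{2}$$
and we call $L=\mathbb E\sum_t r_t$ its size. The proposed experiment consists of $B$ independent blocks, which can run concurrently. Each block proceeds as follows.

1. Draw a plan. At the outset, enroll $m$ evaluation units and $H$ disjoint reference panels of sizes $r_1,\dots,r_H$.
2. In period $t$, record the score of each member $i$ of panel $t$ with probability $W_{it}$, and record $-\infty$ otherwise. Let $c_t$ be the $k_t$th largest recorded value.
3. Announce $c_t$ to the block and treat all of its members whose scores exceed $c_t$.

Thus, panel $t$ follows the rule for $t-1$ periods without influencing it, and then sets a single cutoff. Let $\bar Y_b$ be the mean outcome of the evaluation units in block $b$, and let $\hat\lambda=B^{-1}\sum_b\bar Y_b$.

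**Theorem 1 (Exactness of the Reference Panel Design)** *Suppose that Assumptions 1–3 hold and the plan represents $Q$. Then the cutoff sequence of each block has the same distribution as $c(p)$ with $p\sim Q$. Consequently,*
$$\mathbb E(\hat\lambda)=\lambda_Q,\qquad \mathbb V(\hat\lambda)=\frac1B\left[\mathbb V_Q\{V(p)\}+\frac{\mathbb E_Q\{s^2(p)\}}m\right]\le\frac1{4B},$$
*where $s^2(p)$ is the population variance of $Y_i(c(p))$. For $B\ge2$, the statistic $\sum_b(\bar Y_b-\hat\lambda)^2/\{B(B-1)\}$ is unbiased for $\mathbb V(\hat\lambda)$. Moreover, $\Pr(|\hat\lambda-\lambda_Q|\ge\epsilon)\le2e^{-2B\epsilon^2}$.*

Appendix A.1 contains the proof. Running separate blocks under the random treatment rule, or under a competing ITR, gives an unbiased comparison. Take $m=1$ and $\lfloor n/\{2(L+1)\}\rfloor$ blocks for each of the two rules, and use $\hat\tau=0$ if this number is zero. This yields
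$$R_n(Q)\le 2(L+1)/n.\tag{3}$$
For example, $k_t=r_t=1$ represents the uniform distribution on the cube. The dynamic AUPEC therefore needs only one reference unit per period in each block.

The design also predicts the *realized* value $V(p)$ of a future deployment, which is exchangeable with the conditional means of the blocks. By Hoeffding's inequality, the interval $[\min_b\bar Y_b-\epsilon,\ \max_b\bar Y_b+\epsilon]$ contains it with probability at least $1-2/(B+1)-2Be^{-2m\epsilon^2}$.

### 2.3 Evaluation with Normally Distributed Budgets

The policy maker's budget distribution will rarely be given in the form (2). We now show that every normal model has this form. Let $Q_{\mu,\Sigma}$ be the $\mathcal N(\mu,\Sigma)$ distribution conditioned on $(0,1)^H$, where $\mu\in[0,1]^H$ and $\Sigma$ is positive definite. Define
$$\Omega=\Sigma^{-1},\qquad \kappa=\max_{\sigma\in\{-1,1\}^H}\sigma^\top\Omega\,\sigma .$$
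Let $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_H)$ have the smallest trace among diagonal matrices with $\Delta\succeq\Omega$. Finding it is a semidefinite program. Put $A=(\Delta-\Omega)^{1/2}$ and generate a plan as follows.

1. Draw $x\sim Q_{\mu,\Sigma}$ and then $\zeta\sim\mathcal N(A(x-\mu),I)$. Set $\beta=\Delta(\mu-\tfrac12\mathbf 1)+A\zeta$.
2. Draw independent Poisson variables $M_t$, $M_t^+$, and $M_t^-$ with means $\Delta_tx_t(1-x_t)/2$, $\ \beta_t^+x_t$, and $\beta_t^-(1-x_t)$, where $\beta_t^\pm=\max(\pm\beta_t,0)$.
3. Set $k_t=1+M_t+M_t^+$ and $r_t=1+2M_t+M_t^++M_t^-$.

These steps use no data and can be completed before enrollment.

**Theorem 2 (An Exact Plan for Normal Budgets)** *This plan represents $Q_{\mu,\Sigma}$, and its size is at most $2H+4\kappa$.*

The next theorem shows that $\kappa$ measures the intrinsic difficulty of the problem. Its conditions keep the budgets away from zero and one.

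**Theorem 3 (Minimax Risk under Normal Budgets)** *Suppose that $\mu\in[2\eta,1-2\eta]^H$ for some $\eta\in(0,1/4]$, and that $\Pr(\max_t|G_t|\le\eta)\ge1/2$ for $G\sim\mathcal N(0,\Sigma)$. Then, for a universal constant $c_0>0$ and all $n$ and $H$,*
$$c_0\,\eta^2\min\{1,\kappa/n\}\ \le\ R_n(Q_{\mu,\Sigma})\ \le\ \min\{1,14\kappa/n\}.$$
*For $n\ge14\kappa$, the unbiased estimator of Section 2.2 attains the upper bound.*

The two theorems are proved in Appendices A.2 and A.3. Three cases illustrate the result.

| Budget process | $\kappa$ |
|---|---|
| Independent shocks with variance $\delta^2$ | $H/\delta^2$ |
| Autoregressive shocks started at zero, with coefficient $\rho$ and innovation variance $\delta^2$ | $\{1+(H-1)(1+\lvert\rho\rvert)^2\}/\delta^2$ |
| Shocks whose total is restricted, $\Omega=I/\delta^2+\mathbf 1\mathbf 1^\top/\gamma^2$ | $H/\delta^2+H^2/\gamma^2$ |

In the first two cases, the sample size is linear in the horizon, no matter how unstable the population dynamics are. In the third, $\kappa$ can exceed the trace of $\Omega$ by a factor of order $H$. Hence the conditional variances $1/\Omega_{tt}$ of the individual budgets do not determine the risk.

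### 2.4 Evaluation with General Budget Distributions

We next ask which budget distributions permit evaluation at all. For a density $g$ on $(0,1)^H$, let $\Lambda_t$ be the total variation of $g$ in its $t$th argument, integrated over the other arguments. Let $\Lambda=\sum_t\Lambda_t$.

**Theorem 4 (Characterization of Consistent Evaluation)** *As $n\to\infty$, $R_n(Q)\to0$ if and only if $Q$ has a Lebesgue density. If the density has $\Lambda<\infty$, then*
$$R_n(Q)\le 4H/n+3\Lambda\sqrt{H/n}.$$

Appendix A.4 gives the proof. For example, independent budgets that are uniform on intervals of width $\delta$ have $\Lambda\le2H/\delta$, so a polynomial sample size suffices. We do not claim that this particular bound is sharp.

A policy maker may also introduce budget variation deliberately, in order to make a deployment predictable from an experiment. The following theorem identifies the best possible exchange between variation and sample size.

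**Theorem 5 (Optimal Trade-off between Budget Variability and Sample Size)** *Let $\eta\in(0,1/2]$, $\bar p\in[\eta,1-\eta]$, and $0<\delta\le\eta/64$. Let $\mathcal Q_\delta$ contain all budget distributions with $\mathbb E(p_t-\bar p)^2\le\delta^2$ for every $t$, allowing arbitrary dependence over time. Then*
$$c_\eta\min\Big\{1,\frac H{\delta^2n}\Big\}\ \le\ \inf_{Q\in\mathcal Q_\delta}R_n(Q)\ \le\ \min\Big\{1,\frac{14H}{\delta^2n}\Big\},$$
*where $c_\eta>0$ depends only on $\eta$. Independent normal shocks attain the upper bound. If $\delta\ge2^{-H/2}$, the lower bound holds even when the population is known to follow the basic model.*

The proof is in Appendix A.5. The last statement shows that the rate is not an artifact of allowing reactions to cutoffs. Competition for the budget alone produces the same difficulty.

### 2.5 Comparison with the Ex-post Experimental Evaluation

The proposed design is *ex-ante*, since it uses the scores while the experiment runs. In an *ex-post* evaluation, the experimenter observes covariates, and the scoring rule is supplied only at the analysis stage. With one period, the ex-post approach can be the more efficient of the two (Imai and Li, 2019; Li and Imai, 2024). A standard hidden-sequence argument (see Kearns, Mansour and Ng, 2000) shows that it cannot match our design over many periods.

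**Proposition 1 (Cost of the Ex-post Evaluation)** *Suppose that $H\ge2$ and $Q([\eta,1-\eta]^H)\ge1/2$. For every ex-post experiment of size $n$, there is a scoring rule for which every estimator of $\tau_Q$ has worst-case mean squared error at least $c_1\eta^4\min\{1,2^H/n\}$ in the basic model. Here $c_1>0$ is universal.*

See Appendix A.6 for the proof. Linear dependence on the horizon therefore requires both budget uncertainty and a design that uses the rule.

## 3 Concluding Remarks

We have shown that a dynamic, budget-constrained ITR can be evaluated at deployment scale without a model of the population, provided that its budgets are uncertain. Under normal budgets, a finite experiment reproduces the deployment's cutoffs exactly and attains the minimax rate.

The results have limits. They concern the mean and distribution of performance across budget sequences, rather than performance at one prespecified sequence. The budget distribution must be known and exogenous, and participants must not respond to cutoffs announced in other blocks. Our analysis is also entirely theoretical. Resources that are rationed one after another can be handled by subdividing periods, but several budgets that clear simultaneously are not covered. The sharp rate for nonsmooth budget densities remains open as well.

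## A Supplementary Appendix

### A.1 Proof of Theorem 1

Condition on the plan. The cutoffs $c_{<t}$ are functions of panels $1,\dots,t-1$ and their recording decisions, so they are independent of the units in panel $t$. Given $c_{<t}$, the values recorded from panel $t$ are therefore independent, and each exceeds a real number $x$ with probability $D=D_t(x\mid c_{<t})$. Hence,
$$\Pr(c_t\le x\mid c_{<t})=\Pr\{\mathrm{Binomial}(r_t,D)<k_t\}=\Pr\{\mathrm{Beta}(k_t,r_t+1-k_t)\ge D\}.$$

Now consider a deployment with independent budgets $p_t\sim\mathrm{Beta}(k_t,r_t+1-k_t)$. The function $D_t(\cdot\mid c_{<t})$ is nonincreasing and right-continuous, and it vanishes at $+\infty$. Equation (1) thus gives $c_t(p)<\infty$ and
$$c_t(p)\le x\iff D_t(x\mid c_{<t}(p))\le p_t.\tag{A1}$$
Since $p_t$ is independent of $c_{<t}(p)$, the two cutoff sequences have the same transition distributions, and so the same joint distribution. Averaging over the plan and applying (2) proves the first claim.

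The evaluation units are independent of the cutoffs. Given $c$, their outcomes are independent copies of $Y_i(c)$. The laws of total expectation and total variance give the stated moments. The remaining claims follow because the block means are i.i.d. variables in $[0,1]$. $\square$

### A.2 Proof of Theorem 2

**Representation.** Let $z=A\zeta$. Since $\Omega+A^2=\Delta$, the joint density of $(x,\zeta)$ on $(0,1)^H\times\mathbb R^H$ is proportional to
$$\exp\{-\tfrac12(x-\mu)^\top\Delta(x-\mu)+z^\top(x-\mu)-\tfrac12\|\zeta\|^2\}.$$
We use the identities $-x_t^2=x_t(1-x_t)-x_t$ and $\beta_tx_t=\beta_t^+x_t+\beta_t^-(1-x_t)-\beta_t^-$. Up to a factor that depends only on $\zeta$, the density equals
$$\prod_t\exp\{\tfrac12\Delta_tx_t(1-x_t)+\beta_t^+x_t+\beta_t^-(1-x_t)\}.$$
Each exponent is the sum of the three Poisson means for that period. Multiplying by the Poisson probabilities therefore cancels it. Given $\zeta$ and all the counts, the density of $x$ is proportional to
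$$\prod_t x_t^{M_t+M_t^+}(1-x_t)^{M_t+M_t^-}=\prod_t x_t^{k_t-1}(1-x_t)^{r_t-k_t}.$$
This is the product of Beta distributions in (2). Since $x\sim Q_{\mu,\Sigma}$ marginally, the plan represents $Q_{\mu,\Sigma}$.

**Size.** The Poisson means give $\mathbb E r_t\le1+\Delta_t/4+\mathbb E|\beta_t|$. For a standard normal vector $\varepsilon$, we can write
$$\beta=\Delta(\mu-\tfrac12\mathbf 1)+A^2(x-\mu)+A\varepsilon .$$
The first term has $\ell_1$ norm at most $\operatorname{tr}\Delta/2$. For the second, note that $A^2\preceq\Delta$ and $\|x-\mu\|_\infty\le1$. For every sign vector $\sigma$, the Cauchy–Schwarz inequality gives
$$\sigma^\top A^2(x-\mu)\le\{\sigma^\top\Delta\sigma\cdot(x-\mu)^\top\Delta(x-\mu)\}^{1/2}\le\operatorname{tr}\Delta,$$
so its $\ell_1$ norm is at most $\operatorname{tr}\Delta$. The third term has expected $\ell_1$ norm at most $\sum_t\sqrt{\Delta_t}\le(H+\operatorname{tr}\Delta)/2$. Together,
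$$L\le\tfrac32H+\tfrac94\operatorname{tr}\Delta .$$

By semidefinite duality, which applies because both programs are strictly feasible,
$$\operatorname{tr}\Delta=\max\{\operatorname{tr}(\Omega X):X\succeq0,\ X_{tt}=1\text{ for all }t\}.$$
The positive semidefinite case of Grothendieck's inequality (Nesterov, 1998) states that, for $\Omega\succeq0$, this maximum is at most $(\pi/2)\max_{\sigma\in\{\pm1\}^H}\sigma^\top\Omega\sigma$. Since $9\pi/8<4$, we obtain $L\le2H+4\kappa$. $\square$

### A.3 Proof of Theorem 3

**Upper bound.** Bounding the normal density by its maximum gives $1/2\le\Pr(|G_t|\le\eta)\le2\eta/\sqrt{2\pi\Sigma_{tt}}$. Hence $\Sigma_{tt}\le1$ and $\Omega_{tt}\ge1/\Sigma_{tt}\ge1$. Averaging over sign vectors shows that $\kappa\ge\operatorname{tr}\Omega\ge H$. Thus $L+1\le7\kappa$, and (3) applies.

For the lower bounds, we use Le Cam's method in the following form.

**Lemma 1 (Two-Point Bound)** *If the PAPEs of two populations $\mathcal P$ and $\mathcal P'$ differ by $\gamma$, then every experiment of size $n$ and every estimator has, under one of them, mean squared error at least*
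$$\frac{\gamma^2}8\max\Big\{1-n\,\mathrm{TV}(\mathcal P,\mathcal P'),\ \tfrac12e^{-n\,\mathrm{KL}(\mathcal P\|\mathcal P')}\Big\}.$$

*Proof.* Reveal all potential variables of all sampled units, from which the experiment can be simulated. The total variation distance and Kullback–Leibler divergence between the two data distributions are at most $n$ times their values for one unit. The larger of the two mean squared errors is at least $\gamma^2(1-\mathrm{TV})/8$, and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$, where both quantities now refer to the data distributions (Tsybakov, 2009, Theorem 2.2). $\square$

Our main constructions contain two groups, called types $+$ and $-$, with population shares $\eta/2+\theta$ and $\eta/2-\theta$, where $|\theta|\le\eta/4$. The other shares and the distributions within groups do not depend on $\theta$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
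$$\mathrm{KL}(\mathcal P_\theta\|\mathcal P_{\theta'})\le6(\theta-\theta')^2/\eta.\tag{A2}$$

**Lower bound.** Let $\sigma$ attain $\kappa$. Flipping $\sigma_t$ cannot increase the quadratic form, so $\sigma_t\sum_{s\ne t}\Omega_{ts}\sigma_s\ge0$. It follows that $(\Omega\sigma)_t$ has the sign of $\sigma_t$.

Let all costs equal one. In period $t$, give type $\sigma_t$ the score 1 and the opposite type the score 0. The remaining share $1-\eta$ has scores uniform on $(\eta/2,1-\eta/2)$. For $x$ in this interval,
$$D_t(x)=1-x+\sigma_t\theta .\tag{A3}$$
Give every unit the outcome $Y=\mathbf 1\{\sigma^\top\Omega(c-\mathbf 1+\mu)>0\}$, with $Y=0$ if some cutoff is infinite. Under the random treatment rule, $c=\mathbf 1-p$, so $\lambda_Q^0$ does not depend on $\theta$.

For every $p$, the cutoffs $c_t(p)$ are finite and $\sigma_tc_t(p)$ is nondecreasing in $\theta$. By the sign property above, $V(p)$ is nondecreasing in $\theta$. If $\|p-\mu\|_\infty\le\eta$, then (A3) gives $c(p)=\mathbf 1-p+\theta\sigma$, and so $V(p)=\mathbf 1\{\sigma^\top\Omega(p-\mu)<\theta\kappa\}$. Conditioning on the cube only increases the probabilities of its subsets. For $\theta>0$, we therefore have
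$$\tau_Q(\mathcal P_\theta)-\tau_Q(\mathcal P_{-\theta})\ge\Pr(\|G\|_\infty\le\eta,\ |\sigma^\top\Omega G|<\theta\kappa).$$

Šidák's (1967) inequality states that centered, jointly normal variables $X_0,\dots,X_H$ satisfy
$$\Pr(|X_j|\le u_j\text{ for all }j\ge0)\ge\Pr(|X_0|\le u_0)\Pr(|X_j|\le u_j\text{ for all }j\ge1).$$
Since $\sigma^\top\Omega G\sim\mathcal N(0,\kappa)$, the difference in PAPEs is at least $\frac12\Pr(|\mathcal N(0,1)|\le\theta\sqrt\kappa)$. Choose $\theta=(\eta/4)\min\{n^{-1/2},\kappa^{-1/2}\}$. The difference is then at least $\theta\sqrt\kappa/4$, and (A2) gives $n\,\mathrm{KL}(\mathcal P_\theta\|\mathcal P_{-\theta})\le1$. Lemma 1 completes the proof. $\square$

### A.4 Proof of Theorem 4

**Necessity.** Suppose that a Borel set $E$ has Lebesgue measure zero and $Q(E)>0$. By Fubini's theorem, $\int Q(E+u)\,du=0$. Hence $Q(E+u)=0$ for some arbitrarily small vectors $u$.

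Let $\mathcal P_u$ have unit costs, independent scores uniform on $(u_t,1+u_t)$, and outcome $Y=\mathbf 1\{\mathbf 1-c\in E\}$. Then $c(p)=\mathbf 1-p+u$ and $\lambda_Q=Q(E+u)$, while $\lambda_Q^0$ does not depend on $u$. Since $\mathrm{TV}(\mathcal P_0,\mathcal P_u)\le\|u\|_1$, Lemma 1 gives $R_n(Q)\ge Q(E)^2/8$ for every $n$.

**Sufficiency.** Fix an integer $r\ge1$. Consider the Markov kernel that maps $x\in(0,1)$ to $x'\sim\mathrm{Beta}(k,r+1-k)$, where $k=1+\mathrm{Binomial}(r-1,x)$. Its action $K$ on densities is the Bernstein–Durrmeyer operator.

If $x$ is uniform, then $k$ is uniform on $\{1,\dots,r\}$, and $x$ and $x'$ are i.i.d. given $k$. In particular, $K$ fixes constants. Let $N$ and $N'$ be independent $\mathrm{Binomial}(r,u)$ variables. Because $K\mathbf 1_{(0,u)}$ lies in $[0,1]$ and integrates to $u$,
$$\|K\mathbf 1_{(0,u)}-\mathbf 1_{(0,u)}\|_1=2\Pr(x<u<x')=\frac2r\sum_{k=1}^r\Pr(N\ge k>N')=\frac{\mathbb E|N-N'|}r\le\frac1{\sqrt{2r}}.$$
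A function $\phi$ of bounded variation equals $\phi(1-)-\int\mathbf 1_{(0,u)}\,d\phi(u)$ almost everywhere. Writing $K_t$ for the operator applied in coordinate $t$, we obtain $\|K_tg-g\|_1\le\Lambda_t/\sqrt{2r}$. Each $K_t$ is an $L^1$ contraction, so $g_r=K_1\cdots K_Hg$ satisfies $\|g_r-g\|_1\le\Lambda/\sqrt{2r}$. Smooth densities approximate any density in $L^1$, so $\|g_r-g\|_1\to0$ for every $g$.

The density $g_r$ is represented by the plan with $r_t=r$ and conditionally independent $k_t=1+\mathrm{Binomial}(r-1,x_t)$, where $x\sim Q$. The resulting estimator has bias at most $\|g_r-g\|_1$ for $\tau_Q$. Hence, as in (3),
$$R_n(Q)\le2(rH+1)/n+\|g_r-g\|_1^2 .$$
Letting $r\to\infty$ with $r=o(n)$ proves consistency. Taking $r=1+\lfloor\Lambda\sqrt{n/H}\rfloor$ proves the stated bound. $\square$

### A.5 Proof of Theorem 5

For the upper bound, take $\mu=\bar p\mathbf 1$ and $\Sigma=\delta^2I$. Truncation reduces the conditional second moment on each side of $\bar p$, so $Q_{\mu,\Sigma}\in\mathcal Q_\delta$. Theorem 2 and (3) apply with $\kappa=H/\delta^2\ge H$.

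For the lower bound, fix $Q\in\mathcal Q_\delta$. Write $\xi_t=p_t-\bar p$ and $w=16\delta\le\eta/4$. All costs equal one.

**Step 1: accumulating a small shift.** Fix an integer $H'\in[H/2,H]$. Set
$$(h,\theta_*)=\begin{cases}(H',\ 4w/\sqrt{H'})&\text{if }H'\ge256,\\(1,\ w)&\text{otherwise.}\end{cases}$$
In both cases, $\theta_*\le\min\{w,\ 400\delta/\sqrt H\}$. For signs $\sigma_t$ and independent uniform variables $U_t$, define
$$Z_t=\mathbf 1\{w(U_t-\tfrac12)+\sigma_t\theta>\xi_t\}-\tfrac12,\qquad y_0(\theta)=\Pr\Big(\sum_{t\le h}\sigma_tZ_t>0\ \Big|\ p,\sigma\Big).\tag{A4}$$
Each $\sigma_tZ_t$ is nondecreasing in $\theta$, and hence so is $y_0$. We claim that some fixed $\sigma$ satisfies
$$\mathbb E_Q\{y_0(\theta_*)-y_0(-\theta_*)\}\ge3/4.\tag{A5}$$

If $h=1$, the difference equals one whenever $|\xi_1|\le w/2$. By Chebyshev's inequality, this event has probability at least $63/64$.

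If $h\ge256$, then $\theta_*\le w/4$. Draw the signs independently and uniformly, and let $\psi(x)$ be $x/w$ truncated to $[-1/2,1/2]$. Given $p$, the variables $\sigma_tZ_t$ are independent, with variances at most $1/4$ and means
$$\{\psi(\xi_t+\theta)-\psi(\xi_t-\theta)\}/2 .$$
This mean is odd in $\theta$. At $\theta=\theta_*$, it is nonnegative, and it equals $\theta_*/w$ if $|\xi_t|\le w/4$.

Each period violates $|\xi_t|\le w/4$ with probability at most $1/16$. By Markov's inequality, at least $h/2$ periods satisfy it with probability at least $7/8$. On this event, the sum in (A4) has conditional mean at least $2\sqrt h$ at $\theta_*$ and at most $-2\sqrt h$ at $-\theta_*$. Its conditional variance is at most $h/4$, so it takes the sign of its mean with probability at least $15/16$ in each case. Off this event, the difference in (A5) is nonnegative. Its overall average is thus at least $(7/8)^2>3/4$, and some fixed $\sigma$ satisfies (A5). We set $\sigma_t=1$ for $t>h$.

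**Step 2: the general model.** Take $H'=H$ and the scores of Appendix A.3 with these signs. Give types $\pm$ the outcome zero. Give each other unit its own variables $U_t$, and define
$$Z_t=\mathbf 1\{c_t>1-\bar p-w(U_t-\tfrac12)\}-\tfrac12,\qquad Y=\mathbf 1\Big\{\sum_{t\le h}\sigma_tZ_t>0\Big\}.$$
The threshold in this indicator lies in $(\eta/2,1-\eta/2)$. By (A1) and (A3), $Z_t$ therefore agrees with (A4) at $c=c(p)$. Hence $\lambda_Q=(1-\eta)\mathbb E_Qy_0(\theta)$, while $\lambda_Q^0$ does not depend on $\theta$. In particular,
$$\tau_Q(\mathcal P_{\theta_*})-\tau_Q(\mathcal P_{-\theta_*})\ge\eta/16.\tag{A6}$$

**Step 3: the basic model.** Suppose that $\delta\ge2^{-H/2}$. Let $J\ge0$ be the largest integer with $2^Jw\le\eta/4$. Then $2^Jw>\eta/8$ and $2^J\le1/\delta$, so $J\le H/2$. Apply Step 1 with $H'=H-J$.

The population consists of types $\pm$, a group of *sensors* with share $w$, batches $j=0,\dots,J-1$ with shares $2^jw$, and a reserve with the remaining share $1-\eta-2^Jw$. Each unit has independent uniform variables $U_t$. In each period, we arrange the units in ordered classes and give priority within a class to smaller $U_t$. This defines continuously distributed scores, so exactly the top share $p_t$ is treated.

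- In period $t\le h$, the order is: type $\sigma_t$; reserve units of total share $\bar p-\eta/2-w/2$; the sensors; everyone else. After period $h$, a sensor is *flagged* if $\sum_{t\le h}\sigma_t(\frac12-a_t)>0$, where $a_t$ is its treatment.
- In period $t=h+1+j$, for $0\le j<J$, the order is: type $+$; the flagged units; reserve units of total share $\bar p-\eta/2-2^jw$; batch $j$; everyone else. Untreated members of batch $j$ become flagged.

The reserve units are selected by thresholding $U_t$. The required shares are nonnegative, and they are available because $\bar p-\eta/2\le1-3\eta/2\le1-\eta-2^Jw$. Any remaining periods have no effect. The outcome is one for flagged units and zero otherwise.

Scores and outcomes depend only on a unit's own attributes and treatments, so this population follows the basic model. Types $\pm$ always have outcome zero, so $\lambda_Q^0$ again does not depend on $\theta$.

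In period $t\le h$, the share ranked ahead of a sensor is $\bar p+\sigma_t\theta+w(U_t-\frac12)$. Thus $\frac12-a_t=Z_t$ almost surely, and the flagged share after period $h$ is $wy_0(\theta)$.

Let $2^jwy_j$ be the flagged share just before period $t=h+1+j$, so that $y_j\in[0,1]$. The share ranked no lower than the end of batch $j$ is $\bar p+\theta+2^jwy_j$. Writing $[\,\cdot\,]_0^1$ for truncation to $[0,1]$, we obtain
$$y_{j+1}=\frac{y_j}2+\frac12\Big[y_j+\frac{\theta-\xi_{h+1+j}}{2^jw}\Big]_0^1 .$$
Truncation is monotone, is 1-Lipschitz, and fixes $y_j$. With $\Xi=\sum_{j<J}|\xi_{h+1+j}|/(2^{j+1}w)$, it follows that
$$y_J(\theta_*)\ge y_0(\theta_*)-\Xi,\qquad y_J(-\theta_*)\le y_0(-\theta_*)+\Xi .$$
We have $\mathbb E\,\Xi\le\delta/w=1/16$ and $\lambda_Q=2^Jw\,\mathbb E_Qy_J$. By (A5), the difference in PAPEs is at least $(\eta/8)(3/4-1/8)$. So (A6) also holds in the basic model.

**Step 4: testing.** In either construction, divide $[-\theta_*,\theta_*]$ into $\ell=\lceil\theta_*\sqrt n\rceil$ equal intervals. By (A6), the PAPEs at the endpoints of one interval differ by at least $\eta/(16\ell)$. These endpoints are at most $2/\sqrt n$ apart, so (A2) gives $n\,\mathrm{KL}\le24/\eta$. Since $\ell\le1+400\delta\sqrt{n/H}$, Lemma 1 yields the lower bound. $\square$

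### A.6 Proof of Proposition 1

Let the only covariate be a uniform variable $U$. For $z\in\{0,1\}^H$, let rule $z$ assign the score $-U$ in periods with $z_t=1$ and the score $U$ otherwise. Put $q_t=p_t$ if $z_t=1$ and $q_t=1-p_t$ otherwise. Given $p$, the share that receives the treatment sequence $z$ is $\min_tq_t$ under rule $z$ and $\prod_tq_t$ under the random treatment rule. The difference is always nonnegative. Because $H\ge2$, it is at least $\eta^2$ when $p\in[\eta,1-\eta]^H$.

Under $\mathcal P_0$, let all potential outcomes be independent Bernoulli$(1/2)$ variables that are independent of $U$. Under $\mathcal P_z$, change only the mean of $Y(z)$ to $1/2+\epsilon$, where $\epsilon=\frac14\min\{1,\sqrt{2^H/n}\}$. The PAPE of rule $z$ is zero under $\mathcal P_0$ and at least $\epsilon\eta^2/2$ under $\mathcal P_z$.

The experiment does not depend on $z$. Under $\mathcal P_0$, some sequence $z$ is therefore assigned to at most $n2^{-H}$ units in expectation. For this $z$, the chain rule bounds the Kullback–Leibler divergence between the data distributions under $\mathcal P_0$ and $\mathcal P_z$ by
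$$n2^{-H}\{-\tfrac12\log(1-4\epsilon^2)\}\le\tfrac83\,n2^{-H}\epsilon^2\le1 .$$
The two-point inequalities in the proof of Lemma 1 give the result. $\square$
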